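# Optimal Error Rates for Testing the Number of Common Factors Between Two Short Panels with Random Factor Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tests for the number of latent factors shared by two short panels are consistent for each given factor path. This paper determines how often they must accept too many common factors when the path is random. I assume Gaussian loadings, spherical Gaussian errors, a known number of factors in each panel, and a regular density for the path, and I require the level to hold for every path. The smallest attainable error probability is then a power of the cross-section size n, up to logarithms. I find the exponent for two cross-sections in one period and for one cross-section in two periods, whenever the panels are long enough for the null to be restrictive and the error variances to be identified. The bounds match up to constants, except for the null that two cross-sections have the same factor space, where they match up to logarithms. A singular value test attains them. The canonical correlation test of Fortin (2023) for two cross-sections, with a nondegenerate variance estimate, can be worse by a power of n.

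**Keywords:** Common factors, short panels, power envelope, weak factors, small-ball probabilities.

**JEL codes:** C12, C23, C38.

## 1 Introduction

Two panels share a latent factor when their factor spaces intersect. Fortin (2023) tests the dimension of this intersection when the cross-section size $n$ is large and the number of periods $T$ is fixed. The analysis conditions on the factor paths, and for each path a false null is rejected with probability tending to one. With small $T$, however, the path is a small sample. Distinct factors can happen to follow almost the same path, and a pervasive factor can happen to be almost inactive. Either accident can create a spurious common factor.

The main contribution of this paper is the exact rate at which the best test overcomes these accidents. I consider Gaussian panels with spherical errors and known ranks $r_1,r_2$, and factor paths drawn from a regular density. Suppose that $k$ common factors are tested and $k_0<k$ are present. Among tests whose level $\alpha$ holds for every path, the smallest probability of accepting the null is $n^{-\gamma/2}$, up to logarithms. For two cross-sections in one period, with $d:=T-r_1-r_2+k\ge1$,

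$$\gamma=\sum_{i=1}^{k-k_0}\min\{d,\,b_i/2\}.$$

For generic loading covariances, $b_1\le b_2\le\cdots$ is obtained by merging the two progressions $T-r_j+k_0+1,\ T-r_j+k_0+3,\ldots$, for $j=1,2$. I also give the formula for all other covariances, the dependence on $\alpha$, and, unless $k=r_1=r_2$, the exact power of the logarithm. A second formula covers tests of stable loadings between two periods.

These results measure the room for improving on Fortin (2023). For two cross-sections, no test has a faster than polynomial error rate, even if its level is only required asymptotically at each path. On the other hand, I show that the canonical correlation test $\xi(k)$, with a nondegenerate variance estimate, errs with probability at least of order $n^{-(T-\max(r_1,r_2)+1)/4}$, however many common factors are spurious. For the dimensions of that paper's 2020 sample, with four factors tested and none present, this is $n^{-3/4}$, while the optimal rate is $n^{-2}$.

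The closest statistical work treats the signal as given. Fortin, Gagliardini and Scaillet (2022, 2023) study local power and weak factors in one short panel, conditionally on the path. Andreou et al. (2019) test for common factors with large $T$. Yang and Ma (2025) give a threshold below which a shared direction cannot be detected, and Agterberg (2026) and Song, Yang and Ma (2026) obtain minimax rates for estimating shared subspaces. These results do not give the probability that a random path is undetectable.

The idea that this probability governs the average error is not new. It underlies the Bayes risk calculations of Rubin and Sethuraman (1965), the outage analysis of Zheng and Tse (2003), and the study of partial correlation tests by Lin et al. (2014). The last paper explains why such probabilities behave like a power times a logarithm. Exponents of this kind are known for marginal likelihoods in reduced rank regression (Aoyagi and Watanabe (2005)) and one-panel factor models (Drton et al. (2025), Drton, McCormack and Windisch (2026)), and for norms of Gaussian matrix products (Tian (2026)). The present problem requires the small-ball probability of an intermediate singular value of two dependent Wishart-type matrices placed side by side. To my knowledge this has not been computed, and it is the main technical step below.

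Section 2 sets up the problem. Section 3 treats two cross-sections, and Section 4 discusses three special cases. Section 5 treats two periods. Section 6 evaluates the rates for the stock and bond panels of Fortin (2023), and Section 7 concludes. Proofs follow the references.

## 2 Framework

Panel $j=1,2$ is the $T_j\times n$ matrix

$$Y_j=F_j\beta_j'+\varepsilon_j,$$

where the path $F_j$ is $T_j\times r_j$ of full column rank and $r_j$ is known. Fix integers $0\le k_0<k\le\min(r_1,r_2)$ and put

$$q:=k-k_0,\qquad m:=r_1+r_2-k,\qquad R:=m+q,\qquad p_j:=r_j-k_0\ge q .$$

I consider the two designs of Fortin (2023).

*Fixed dimensional case.* Two cross-sections are observed over $T_1=T_2=T$ periods, with $d:=T-m\ge1$. Without this inequality the factor spaces always share $k$ dimensions. The rows of $\beta_j$ are i.i.d. $N(0,\Sigma_j)$, independently across panels. The null $H_0(k)$ is $\dim(\mathrm{col}(F_1)\cap\mathrm{col}(F_2))=k$. Under the alternative, $F_j=[F_c:F_{j,s}]$, where $F_c$ has $k_0$ columns. Put

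$$F:=[F_c:F_{1,s}:F_{2,s}],\qquad \Lambda_j:=F_j\Sigma_jF_j',\qquad \Lambda:=[\Lambda_1:\Lambda_2].$$

*Increasing dimensional case.* One cross-section is observed over two periods, with $T_j>r_j$. Under the alternative, $\beta_j=[\beta_c:\beta_{j,s}]$, where $\beta_c$ has $k_0$ columns and the rows of $[\beta_c:\beta_{1,s}:\beta_{2,s}]$ are i.i.d. $N(0,\Sigma)$. The null $H_0(k)$ is the same model with $k$ in place of $k_0$. Write $F_j=[F_{j,c}:F_{j,s}]$ and put

$$F:=\begin{bmatrix}F_{1,c}&F_{1,s}&0\\F_{2,c}&0&F_{2,s}\end{bmatrix},\qquad \Lambda:=F\Sigma F'.$$

**Assumption 1** *The loading covariances are positive definite. The entries of $\varepsilon_j$ are i.i.d. $N(0,\sigma_j^2)$ with $\sigma_j>0$. Paths, loadings and the two error matrices are independent.*

**Assumption 2** *Under the alternative, the vector $x$ of free entries of $F$ has a density $f$ that is bounded away from zero near the origin and satisfies $f(x)\le C(1+|x|)^{-\dim x-1}$.*

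Assumption 2 covers all nondegenerate Gaussian factor processes, with any mean and any serial or cross correlation.

**Definition 1** *A possibly randomized test $\phi$ has level $\alpha$ if it rejects with probability at most $\alpha$ for all paths, loading covariances and error variances satisfying $H_0(k)$. Its miss probability $\mathcal M(\phi)$ is its acceptance probability under the alternative, averaged over the path. The infimum of $\mathcal M(\phi)$ over level $\alpha$ tests is $\mathcal M^*$.*

A test that has level $\alpha$ for all nonrandom loadings also has level $\alpha$ in this sense.

I write $s_l(A)$ and $\lambda_l(A)$ for the $l$th largest singular value and eigenvalue, and $\|A\|$ for the spectral norm. Throughout, $0<\alpha\le1/2$ and

$$\tau:=\sqrt{\log(1/\alpha)/n},\qquad \ell(t):=1+\max\{0,\log(1/t)\}.$$

Positive constants $c,C,\tau_0$ may depend on the dimensions, on $f$, and on the covariances and variances under the alternative. They do not depend on $n$ or $\alpha$.

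Given the paths, the columns of $[Y_1':Y_2']'$ are i.i.d. $N(0,V)$ for some $V$. Let $S$ be their sample second moment matrix. Let $V_j$ and $S_j$ be the diagonal blocks, and put $\hat\sigma_j^2:=\lambda_{T_j}(S_j)$. The estimator $\hat\Lambda$ is $[S_1-\hat\sigma_1^2I:S_2-\hat\sigma_2^2I]$ in the fixed dimensional case, and $S-\mathrm{diag}(\hat\sigma_1^2I,\hat\sigma_2^2I)$ in the other.

**Definition 2** *The test $\phi^*$ rejects when $s_{m+1}(\hat\Lambda)>6\kappa\tau\|S\|$. The constant $\kappa$ depends only on $T_1+T_2$ and is specified in the proof of Lemma 1.*

This is a conservative rank test in the tradition of Robin and Smith (2000). It never inverts an estimated eigenvalue. The next lemma reduces the testing problem to a small-ball probability.

**Lemma 1** *Let Assumption 1 hold and let $\tau\le\tau_0$.*

1. *Every level $\alpha$ test satisfies $\mathcal M(\phi)\ge0.1\,P(s_{m+1}(\Lambda)\le c\tau)$.*
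2. *The test $\phi^*$ has level $\alpha$. If $P(s_{m+1}(\Lambda)\le t\|V\|)\le Ct^\gamma\ell(t)^{a}$ for some $\gamma>0$, $a\ge 0$ and all $t>0$, then $\mathcal M(\phi^*)\le C\tau^\gamma\ell(\tau)^{a}$.*

## 3 Fixed dimensional case

Let $\bar\Sigma_j$ be $\Sigma_j$ padded with zeros to size $R\times R$, so that $\Lambda_j=F\bar\Sigma_jF'$. The eigenvalues of $(\bar\Sigma_1+\bar\Sigma_2)^{-1}\bar\Sigma_1$ measure the share of each factor's loading variance that belongs to panel 1. The eigenvalues 1 and 0 correspond to specific factors and have multiplicities $p_1$ and $p_2$. Let $p_3,\ldots,p_g$ be the multiplicities of the other distinct eigenvalues. They sum to $k_0$.

**Definition 3** *Let $b_1\le\cdots\le b_q$ be the $q$ smallest entries, counted with repetition, of the list*

$$T-p_h+2i-1,\qquad h=1,\ldots,g,\quad i=1,\ldots,p_h .$$

*Put $\gamma:=\sum_{i=1}^q\min\{d,b_i/2\}$ and $\mu:=\#\{i\le q:b_i=2d\}$. Put $\mu^*:=\mu$, except that $\mu^*:=\mu+2q$ when $k=r_1=r_2$.*

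**Proposition 1** *Let Assumptions 1 and 2 hold in the fixed dimensional case. For all $n$ and $\alpha\le1/2$ with $\tau\le\tau_0$,*

$$c\,\tau^\gamma\ell(\tau)^\mu\ \le\ \mathcal M^*\ \le\ \mathcal M(\phi^*)\ \le\ C\,\tau^\gamma\ell(\tau)^{\mu^*}.$$

*In particular, for fixed $\alpha$ and $k<\max(r_1,r_2)$, we have $\mathcal M^*\asymp n^{-\gamma/2}(\log n)^\mu$.*

The exponent has a simple reading. A spurious factor can come from an alignment of the two factor spaces, at a probability cost $\tau^d$. It can also come from a combination of factors in a block of size $p_h$ whose realized path has length below $\sqrt\tau$. The first such combination costs $\tau^{(T-p_h+1)/2}$, the second $\tau^{(T-p_h+3)/2}$, and so on. The $q$ cheapest events determine the rate. The difficulty is to show that no joint degeneracy is cheaper, at any scale. This is the content of the next lemma.

**Lemma 2** *Let $D$ be an $R\times R$ diagonal matrix with $\|D\|\le1$, whose distinct entries have multiplicities $p_1,\ldots,p_g$. Let $M(F):=[FF':FDF']$, and let $v(t)$ be the volume of*

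$$\{F\in\mathbb R^{T\times R}:\|F\|\le1,\ s_{m+1}(M(F))\le t\}.$$

*Then $c\,t^\gamma\ell(t)^\mu\le v(t)\le C\,t^\gamma\ell(t)^{\mu^*}$ for small $t>0$.*

Proposition 1 also applies to selection rules. If a rule satisfies $P(\hat k<k)\le\alpha$ throughout $H_0(k)$, then $P(\hat k\ge k)\ge\mathcal M^*$ under the alternative. The largest $k$ accepted by $\phi^*$ attains the upper bound for all $k$ at once, because the acceptance regions are nested. Unequal cross-section sizes $n_1\asymp n_2$ give the same rates, since discarding observations cannot lower $\mathcal M^*$.

## 4 Discussion of three special cases

### 4.1 One spurious factor

Let $q=1$ and $p^*:=\max_hp_h$. Then

$$\gamma=\min\{T-m,\ (T-p^*+1)/2\}.$$

There is a phase transition at $T=2m-p^*+1$, where a logarithm appears. Below it, an extra period multiplies the optimal rate by $n^{-1/2}$. Above it, the gain is only $n^{-1/4}$, because weak realized factors are more likely than alignments.

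The loading covariances can matter. Let $\Sigma_{j,c|s}$ be the covariance of the common loadings in panel $j$, given the specific ones. By Schur complementation, $p_3,\ldots,p_g$ are the eigenvalue multiplicities of $\Sigma_{2,c|s}^{-1}\Sigma_{1,c|s}$. For almost all covariances they equal one, and these blocks can be dropped from Definition 3, for any $q$. If the two matrices are proportional, there is a single block of size $k_0$. For example, with $T=12$, $(r_1,r_2)=(5,6)$, $k=5$ and $k_0=4$, the rate is $n^{-11/4}$ in the first case and $n^{-9/4}$ in the second.

### 4.2 Tests with pointwise asymptotic level

The lower bound in Proposition 1 uses the level at null points that have weak factors. The part due to alignments does not need these points.

**Proposition 2** *Let Assumptions 1 and 2 hold in the fixed dimensional case. Suppose that the rejection probability of $\phi_n$ has limit superior at most $\alpha$ at each fixed null parameter. Then $\liminf_n n^{qd/2}\mathcal M(\phi_n)>0$.*

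When $b_q<2d$ and $k<\max(r_1,r_2)$, the test $\phi^*$ attains this rate too.

### 4.3 The canonical correlation test

I recall the test of Fortin (2023, Sections 3 and 4.2). Let $\hat P_j$ project onto the $r_j$ leading eigenvectors of $S_j$. Let $\hat\rho_1,\ldots,\hat\rho_k$ and $\hat W$ be the $k$ leading eigenvalues and orthonormal eigenvectors of $\hat P_1\hat P_2\hat P_1$. The statistic is $\xi(k)=n(\sum_{l\le k}\hat\rho_l-k)$.

Put $\tilde\Lambda_j:=\hat P_j(S_j-\tilde\sigma_j^2I)$, where $\tilde\sigma_j^2$ is either $\sigma_j^2$ or the mean of the $T-r_j$ smallest eigenvalues of $S_j$. The test rejects when $-\xi(k)$ exceeds the $1-\alpha$ quantile of the weighted chi-square variable

$$\|\hat Q'(Z_1\tilde\Lambda_1^+-Z_2\tilde\Lambda_2^+)\hat W\|_F^2. \tag{1}$$

Here $\hat Q$ is a data-dependent $T\times d$ matrix with orthonormal columns, and the data are held fixed. The pair $(Z_1,Z_2)$ follows the estimated Gaussian limit law of the scaled sampling errors of $(S_1,S_2)$.

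**Assumption 3** *There is $c_1>0$ such that, with probability tending to one uniformly over bounded sets of paths, the estimated law satisfies*

$$\mathrm{Var}(x'Z_1y_1-x'Z_2y_2)\ge c_1|x|^2(|y_1|^2+|y_2|^2)\quad\text{for all }x,y_1,y_2 .$$

The true limit law satisfies this with $c_1=\min_j\sigma_j^4$, since the terms $\varepsilon_j\varepsilon_j'$ alone contribute that much variance. Hence Assumption 3 holds for any covariance estimator that is consistent uniformly over bounded sets of paths.

**Proposition 3** *Let Assumptions 1–3 hold in the fixed dimensional case. For large $n$ and any nominal level $\alpha\le1/2$, the test based on $\xi(k)$ has miss probability at least $c\,n^{-(T-\max(r_1,r_2)+1)/4}$.*

For fixed $\alpha$, this test is therefore worse than $\phi^*$ by a power of $n$ whenever $2\gamma>T-\max(r_1,r_2)+1$. A single weak realized factor can inflate its critical value beyond the range of the statistic. It then accepts, whatever the evidence in the other directions.

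## 5 Increasing dimensional case

Here the loading spaces are determined by a large sample, so they do not align by chance. Errors arise from factor paths that conceal a change in the loadings.

**Proposition 4** *Let Assumptions 1 and 2 hold in the increasing dimensional case, and put*

$$\gamma:=\frac12\min_{a_1+a_2=q}\ \sum_{j=1}^2a_j(T_j-r_j+k_0+a_j),$$

*where $a_1,a_2$ are nonnegative integers. For all $n$ and $\alpha\le1/2$ with $\tau\le\tau_0$,*

$$c\,\tau^\gamma\le\mathcal M^*\le\mathcal M(\phi^*)\le C\,\tau^\gamma .$$

There is no logarithmic factor and no exceptional case. With $q=1$ and fixed $\alpha$, the optimal rate is $n^{-(\min_j(T_j-r_j)+k_0+1)/4}$.

## 6 Application to the stock and bond panels

Fortin (2023) uses twelve monthly observations per panel. The table takes the estimated ranks as known and sets $k$ to the selected number of common factors. It reports orders in $n$ at a fixed level, for generic loading covariances.

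| Comparison | $(r_1,r_2)$ | $k$ | $k_0$ | Optimal rate | Lower bound for $\xi(k)$ |
|---|---|---|---|---|---|
| Stocks and bonds, 2019 | (7, 6) | 5 | 4 | $n^{-2}$ | $n^{-3/2}$ |
| Stocks and bonds, 2019 | (7, 6) | 5 | 0 | $n^{-37/4}\log n$ | $n^{-3/2}$ |
| Stocks and bonds, 2020 | (5, 10) | 4 | 3 | $n^{-1/2}$ | $n^{-1/2}$ |
| Stocks and bonds, 2020 | (5, 10) | 4 | 0 | $n^{-2}$ | $n^{-3/4}$ |
| Bonds, 2019 and 2020 | (6, 10) | 2 | 1 | $n^{-1}$ | – |
| Bonds, 2019 and 2020 | (6, 10) | 2 | 0 | $n^{-2}$ | – |

The last column uses Proposition 2 in the third row and Proposition 3 elsewhere. The fourth common factor in 2020 is the hardest to confirm. Under that paper's rule $\alpha=10/n$, no level $\alpha$ test can make the probability of accepting it wrongly smaller than order $\sqrt{\log n/n}$. These statements concern orders of magnitude and do not give numerical probabilities for the sample.

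## 7 Concluding remarks

With fixed $T$ and random paths, the optimal error probability in the Gaussian model decays polynomially in $n$, with the exponents in Propositions 1 and 4. The canonical correlation test $\xi(k)$ can be improved by a power of $n$, and $\phi^*$ attains the best exponent available to tests of exact level. I have not determined the power of the logarithm when $k=r_1=r_2$ in the fixed dimensional case. Sharp constants and the case of unknown ranks also remain open.

## Auxiliary facts

Facts (F1) and (F2) follow from Muirhead (1982, Chapters 2 and 3). A Gaussian matrix means one with i.i.d. $N(0,1)$ entries.

**(F1)** Under Lebesgue measure on $u\times a$ matrices, $u\ge a$, the singular values $x_1<\cdots<x_a$ have density proportional to $\prod_ix_i^{u-a}\prod_{i<l}(x_l^2-x_i^2)$. This is at most $\prod_ix_i^{u-a+2i-2}$. It is at least a constant times that product where $x_{i+1}\ge2x_i$ for all $i$. For a Gaussian matrix, their joint density is therefore at most a constant times that of independent $\chi_{u-a+2i-1}$ variables.

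**(F2)** In the QR decomposition of a $u\times a$ Gaussian matrix, the diagonal entries of the triangular factor are independent $\chi_u,\ldots,\chi_{u-a+1}$ variables.

**(F3)** Let $Z$ be the product of a $\chi_\nu^2$ variable and one or two further independent chi-squares, and let $t\le1$. If the latter have more than $\nu$ degrees of freedom, then $P(Z\le t)\le Ct^{\nu/2}$. If they have at least $\nu$, then $P(Z\le t)\le Ct^{\nu/2}\ell(t)^2$.

To see this, condition on the further variables and use $P(\chi_\nu^2\le x)\le Cx^a$ for $0<a\le\nu/2$. In the first case take $a=\nu/2$. In the second take $a=\nu/2-1/(4\ell(t))$, for which each moment of order $-a$ is at most $C\ell(t)$.

**(F4)** After permuting columns, a matrix of full row rank can be written $A[I:B]$ with all entries of $B$ in $[-1,1]$. Choose a square submatrix $A$ with maximal $|\det A|$ and apply Cramer's rule.

## Proof of Lemma 1

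*Part 1.* Suppose $s_{m+1}(\Lambda)\le t$. I first construct a null point whose covariance $V^0$ satisfies $\|V-V^0\|\le3t$, keeping the error variances unchanged.

In the fixed dimensional case, there is a $T\times d$ orthonormal $Q$ with $\|Q'\Lambda_j\|\le t$ for both $j$. Put $P:=I-QQ'$. Replacing $F_j$ by $PF_j$ changes $\Lambda_j$ by at most $2t$. Since $r_j\le m\le r_1+r_2$, an arbitrarily small perturbation within $\mathrm{col}(P)$ gives matrices of ranks $r_1,r_2$ that jointly span this $m$-dimensional space. They satisfy $H_0(k)$.

In the increasing dimensional case, $F\Sigma^{1/2}$ has row blocks $F_jB_j$, where $B_j$ is $r_j\times R$. Let $W$ contain its $m$ leading right singular vectors. Replacing $B_j$ by $B_jW$ changes $\Lambda$ by at most $t$. Perturb the $B_jW$ slightly to matrices $\tilde B_j$ of rank $r_j$ whose rows jointly span $\mathbb R^m$. The loadings $\tilde B_jz$, with $z\sim N(0,I_m)$, share exactly $k$ linear combinations. After a change of basis in each panel, this is a null model.

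The Kullback–Leibler divergence of the sample under $V$ from the sample under $V^0$ is at most the symmetrized divergence

$$\tfrac n2\mathrm{Tr}\big[(V-V^0)(V^0)^{-1}(V-V^0)V^{-1}\big]\le\frac{n\|V-V^0\|_F^2}{2\min_j\sigma_j^4}. \tag{2}$$

For $t=c\tau$ with $c$ small, this is below $0.4\log(1/\alpha)$.

Suppose a level $\alpha$ test rejects under $V$ with probability $\pi\ge0.9$. By data processing, the divergence is at least

$$\pi\log(1/\alpha)+\pi\log\pi+(1-\pi)\log(1-\pi)\ \ge\ 0.9\log(1/\alpha)-0.326 .$$

This exceeds $0.4\log(1/\alpha)$ when $\alpha\le1/2$, a contradiction. So the test accepts with probability at least $0.1$ on every such path.

*Part 2.* The law of $\Delta:=\|V^{-1/2}SV^{-1/2}-I\|$ does not depend on $V$, so $\Delta$ is independent of the path. Bernstein's inequality, applied to each entry, gives $P(\Delta>x)\le C_0e^{-c_0nx^2}$ for $0\le x\le1$, with constants depending only on $T_1+T_2$. Choose $\kappa\ge1$ such that $C_0\alpha^{c_0\kappa^2}\le\alpha$ for all $\alpha\le1/2$. Let $\tau\le1/(2\kappa)$. Then $P(\Delta>\kappa\tau)\le\alpha$.

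Since $r_j<T_j$, we have $\lambda_{T_j}(V_j)=\sigma_j^2$. Weyl's inequality gives

$$\|\hat\Lambda-\Lambda\|\le3\Delta\|V\|,\qquad(1-\Delta)\|V\|\le\|S\|\le(1+\Delta)\|V\|.$$

Under the null $s_{m+1}(\Lambda)=0$, so $\Delta\le\kappa\tau$ implies acceptance. This proves the level.

Under the alternative, acceptance implies $s_{m+1}(\Lambda)\le(6\kappa\tau+6\Delta)\|V\|$. Condition on $\Delta$ and use that $\ell$ is nonincreasing:

$$\mathcal M(\phi^*)\le C\ell(\tau)^a\,E(\tau+\min(\Delta,1))^\gamma\le C\tau^\gamma\ell(\tau)^a .$$

The last step uses $E\min(\Delta,1)^\gamma\le Cn^{-\gamma/2}\le C\tau^\gamma$. ∎

## Proof of Lemma 2

Put $\nu_i:=b_i-d$. These are the $q$ smallest entries of the list $m-p_h+2i-1$. Since $p_1,p_2\ge q$, we have $p_h\le m$ for all $h$, and $q\le m$. With $x_+:=\max(x,0)$,

$$\gamma=qd-\tfrac12\sum_{i\le q}(d-\nu_i)_+,\qquad\mu=\#\{i:\nu_i=d\}. \tag{3}$$

The key inequality is

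$$\nu_i\le m-q+i,\qquad\text{strictly if }\max(p_1,p_2)>q. \tag{4}$$

For even $i$, blocks 1 and 2 each supply $i/2$ entries not exceeding $m-q+i-1$. For odd $i$, the larger of the two supplies $(i+1)/2$ entries not exceeding $m-\max(p_1,p_2)+i$. The other supplies $(i-1)/2$ entries not exceeding $m-q+i-2$. This proves (4). The inequality is thus strict unless $k=r_1=r_2$.

**Step 1: averaging over rotations.** Let $t\le1$. Write $F=[H':G']'$, where $H$ has $m$ rows and $G$ has $d$ rows. Let $\mathcal A$ be the set of $F$ with $\|F\|\le1$ for which the last $d$ rows of $M(F)$ satisfy

$$\|[GH':GG':GDH':GDG']\|\le2t. \tag{5}$$

Let $w(F):=P(OF\in\mathcal A)$, with $O$ uniform on the orthogonal group. For $\|F\|\le1$, this equals $P(\|Q'M(F)\|\le2t)$, with $Q$ a uniform $T\times d$ orthonormal matrix. By Fubini's theorem, every $\psi\ge0$ invariant under $F\mapsto OF$ satisfies

$$\int_{\mathcal A}\psi\,dF=\int\psi w\,dF. \tag{6}$$

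Use the left singular vectors of $M=M(F)$ as coordinates. Almost surely $\mathrm{col}(Q)=\mathrm{col}([Z':I_d]')$, where the $m\times d$ matrix $Z$ has density proportional to $\det(I+Z'Z)^{-T/2}$.

Suppose $s_{m+1}(M)\le t$. If row $i$ of $Z$ has norm at most $\min\{1,t/s_i(M)\}/m$ for every $i$, then $\|Q'M\|\le2t$. Hence

$$w(F)\ge c\prod_{i\le m}(1+s_i(M)/t)^{-d}\quad\text{if }\|F\|\le1,\ s_{m+1}(M)\le t. \tag{7}$$

Conversely, if $s_m(M)\ge1/36$ and $t$ is small, then $\|Q'M\|\le2t$ forces $\|Z\|\le Ct$. Hence

$$w(F)\le Ct^{md}\quad\text{if }s_m(M)\ge1/36. \tag{8}$$

**Step 2: integrating out $G$.** On $\mathcal A$ we have $s_i(M)\le\sqrt2\,s_i(H)+2t$. Apply (6) with $\psi=1/w$ on the set defining $v(t)$, and $\psi=0$ elsewhere. Then (7) gives

$$v(t)\le C\int_{\mathcal A}\prod_{i\le m}(1+s_i(H)/t)^d\,dF .$$

Fix $H$ of rank $m$, and let $K$ be an $R\times q$ orthonormal basis of its kernel. By (5), each row $x$ of $G$ satisfies

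$$|x|^2\le2t,\qquad|Hx|\le2t,\qquad|HDx|\le2t .$$

Write $x=y+Kz$ with $y$ in the row space of $H$. The first two inequalities confine $y$ to a box of volume at most $C\prod_{i\le m}(1+s_i(H)/t)^{-1}$. Given $y$, the difference $z$ between two admissible kernel components satisfies $z'(tI+K'DH'HDK)z\le24t^2$. This ellipsoid has volume $Ct^q\det(tI+K'DH'HDK)^{-1/2}$. There are $d$ rows, so the products over $i$ cancel:

$$v(t)\le Ct^{qd}\int_{\|H\|\le1}\det(tI_q+K'DH'HDK)^{-d/2}\,dH. \tag{9}$$

**Step 3: coordinates for $H$.** By (F4), it suffices to bound the integral on each of finitely many regions where, after permuting columns, $H=A[I_m:B]$ with $B$ bounded. Suppose $B$ has $a_h$ columns from block $h$, so that $A$ has $e_h:=p_h-a_h$ columns from that block. Write $D=\mathrm{diag}(D_1,D_2)$ accordingly.

We have $dH=|\det A|^q\,dA\,dB\le dA\,dB$. The kernel of $H$ is spanned by $[-B':I_q]'$, and

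$$HD[-B':I_q]'=AX,\qquad X:=BD_2-D_1B .$$

Since $B$ is bounded, the determinant in (9) is at least $c\det(tI+X'A'AX)$.

An entry of $X$ is zero if its row and column belong to the same block. Otherwise it is a fixed nonzero multiple of the corresponding entry of $B$. Thus

$$X=[L_1X_1:\cdots:L_gX_g],$$

where $X_h$ is a free $(m-e_h)\times a_h$ matrix and $L_h$ is $I_m$ with the columns of block $h$ deleted. The remaining entries of $B$ integrate to a constant. It remains to bound

$$J:=\int\det(tI+X'A'AX)^{-d/2}\,dA\,dX_1\cdots dX_g$$

over a bounded set.

**Step 4: removing the zeros of $X$.** Let $E_h$ contain the columns of $I_m$ deleted in $L_h$. Take arbitrary matrices $\tilde L_h$ in a small neighborhood of $L_h$, and let $\tilde P_h$ project onto $\mathrm{col}(\tilde L_h)$. Define the $m\times m$ matrix $U$ by its row blocks,

$$E_h'U:=E_h'(I-\tilde P_h).$$

Then $U$ is close to $I$, and $E_h'U\tilde L_h=0$. So $U\tilde L_h=L_hU_h$, where $U_h:=L_h'U\tilde L_h$ is close to $I$. The substitutions $A=\tilde AU^{-1}$ and $X_h=U_h\tilde X_h$ give

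$$AX=\tilde A[\tilde L_1\tilde X_1:\cdots:\tilde L_g\tilde X_g].$$

Their Jacobians and domains are bounded uniformly over the neighborhood. Average over the $\tilde L_h$, and bound Lebesgue measure on bounded sets by a multiple of Gaussian measure. This bounds $J$ by a constant times the expectation of the integrand, with $\tilde A$, $\tilde L_h$ and $\tilde X_h$ independent Gaussian matrices.

Take singular value decompositions of the $\tilde X_h$. Their left singular vectors are absorbed by the $\tilde L_h$, and their right singular vectors do not affect the determinant. Therefore

$$J\le C\,E\det\big(tI+(\tilde AN\Theta)'(\tilde AN\Theta)\big)^{-d/2}.$$

Here $\Theta$ is diagonal and contains the singular values of the $\tilde X_h$, the matrix $N$ is $m\times q$ Gaussian, and $\tilde A,N,\Theta$ are independent.

By (F1), at the cost of a constant we may take the entries of $\Theta$ to be independent chi variables with degrees of freedom $m-p_h+2i-1$, $i\le a_h$. Sort these degrees of freedom as $\tilde\nu_1\le\cdots\le\tilde\nu_q$. They form a sublist of the list defining the $\nu_i$, so $\tilde\nu_i\ge\nu_i$. Place the variable with $\tilde\nu_i$ degrees of freedom in column $q-i+1$.

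**Step 5: the upper bound.** Write the QR decompositions $N=O_1N_1$ and $\tilde AO_1=O_2N_2$. The matrix $\tilde AO_1$ is $m\times q$ Gaussian and independent of $N$. By (F2), the triangular matrix $\Gamma:=N_2N_1\Theta$ has independent squared diagonal entries $Z_1,\ldots,Z_q$. Each $Z_i$ is the product of a $\chi^2_{\tilde\nu_i}$ and two $\chi^2_{m-q+i}$ variables, all independent.

For triangular $\Gamma$, the Cauchy–Binet formula shows that each principal minor of $\Gamma'\Gamma$ is at least the product of the corresponding squared diagonal entries of $\Gamma$. Hence $\det(tI+\Gamma'\Gamma)\ge\prod_i(t+Z_i)$, and

$$J\le C\prod_{i\le q}E(t+Z_i)^{-d/2}\le C\prod_{i\le q}\int_t^\infty P(Z_i\le x)\,x^{-d/2-1}\,dx .$$

Lowering $\tilde\nu_i$ to $\nu_i$ only increases these probabilities. If (4) is strict, (F3) bounds the $i$th integral by

$$C\,t^{-(d-\nu_i)_+/2}\,\ell(t)^{\mathbf 1\{\nu_i=d\}} .$$

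Otherwise there is at most an extra factor $\ell(t)^2$. With (3) and (9), this gives $v(t)\le Ct^\gamma\ell(t)^{\mu^*}$.

**Step 6: the lower bound.** Choose the $a_h$ so that $\nu_1,\ldots,\nu_q$ consist of the first $a_h$ entries of each block $h$. Use the corresponding coordinates of Step 3, with $\|A-I/4\|\le1/12$ and $\|B\|\le1$. Then $\|H\|<1/2$ and $s_m(M)\ge s_m(H)^2\ge1/36$.

Let each row of $G$ have the form

$$x=\begin{bmatrix}y\\0\end{bmatrix}+\begin{bmatrix}-B\\I\end{bmatrix}z,\qquad|y|\le\eta t,\qquad z'(tI+X'X)z\le\eta^2t^2 .$$

The map $(y,z)\mapsto x$ has unit Jacobian. Also $Hx=Ay$, $HDx=AD_1y+AXz$ and $|x|\le C\eta\sqrt t$. For a small constant $\eta$, all these $F$ belong to $\mathcal A$, and so satisfy $s_{m+1}(M)\le2t$. Their volume is at least

$$c\,t^{md+qd}\int_{\|B\|\le1}\det(tI+X'X)^{-d/2}\,dB .$$

Apply (6) to the indicator of $\{\|F\|\le1,\ s_m(M)\ge1/36,\ s_{m+1}(M)\le2t\}$. By (8), the same volume is at most $Ct^{md}v(2t)$. Fischer's determinant inequality then gives, for a small constant $\rho$,

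$$v(2t)\ge c\,t^{qd}\prod_h\int_{\|X_h\|\le\rho}\det(tI+X_h'X_h)^{-d/2}\,dX_h .$$

Fix $h$ and put $\nu(i):=m-p_h+2i-1$. Restrict the singular values $x_1<\cdots<x_{a_h}$ of $X_h$ as follows:

- $x_i/\sqrt t\in[4^i,2\cdot4^i]$ if $\nu(i)<d$;
- $x_i\in[t^{1/3},t^{1/6}]$ if $\nu(i)=d$, which happens for at most one $i$;
- $x_i/\rho\in[4^{i-a_h-1},2\cdot4^{i-a_h-1}]$ if $\nu(i)>d$.

For small $t$, consecutive ratios are at least 2. By (F1), the integral is at least $c\prod_i\int(t+x_i^2)^{-d/2}x_i^{\nu(i)-1}dx_i$ over these ranges. The three types of factors have orders $t^{-(d-\nu(i))/2}$, $\ell(t)$ and $1$. By (3), $v(2t)\ge ct^\gamma\ell(t)^\mu$. ∎

## Proof of Proposition 1

Simultaneous diagonalization gives an invertible $\Gamma$ with $\bar\Sigma_1+\bar\Sigma_2=\Gamma\Gamma'$ and $\bar\Sigma_1=\Gamma D\Gamma'$, where $D$ is as in Lemma 2. Then $M(F\Gamma)=[\Lambda_1+\Lambda_2:\Lambda_1]$, whose singular values are comparable with those of $\Lambda$. The matrix $F\Gamma$ also satisfies Assumption 2, and I rename it $F$.

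The density is bounded below near zero and $M$ is homogeneous of degree two. Hence $P(s_{m+1}(\Lambda)\le t)\ge c\,v(ct)$.

For the upper bound, split the space into the unit ball and the shells $2^{l-1}<\|F\|\le2^l$, $l\ge1$. Since $\|V\|\le C(1+\|F\|^2)$, the event $s_{m+1}(\Lambda)\le t\|V\|$ implies $s_{m+1}(M(2^{-l}F))\le Ct$ on shell $l$, and likewise on the ball with $l=0$. Therefore

$$P(s_{m+1}(\Lambda)\le t\|V\|)\le C\sum_{l\ge0}2^{-l(TR+1)}\,2^{lTR}\,v(Ct)\le Cv(Ct). \tag{10}$$

Since $v$ is bounded, the upper bound of Lemma 2 extends to all $t>0$. Lemma 1 completes the proof. ∎

## Proof of Proposition 2

Write

$$F=\begin{bmatrix}H\\ZH+[0:E]\end{bmatrix},$$

where $H$ is $m\times R$, $Z$ is $d\times m$ and $E$ is $d\times q$. Let $H$ range over a small closed ball on which its first $m$ columns are invertible and the columns belonging to panel $j$ have rank $r_j$, for both $j$. Such balls exist arbitrarily near the origin, because these conditions hold generically. Let $Z$ range over a small ball around zero. The map $(H,Z,E)\mapsto F$ is injective with Jacobian bounded below, and $f\ge c$ on its image for small $E$.

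The path with $E=0$ satisfies $H_0(k)$ and does not depend on $n$. By (2) and Pinsker's inequality, its sample law is within total variation distance $(1-\alpha)/2$ of that under $F$ when $\|E\|\le c/\sqrt n$. These $E$ have volume $cn^{-qd/2}$. Hence

$$n^{qd/2}\mathcal M(\phi_n)\ge c\int\Big(P_{H,Z,0}(\phi_n\text{ accepts})-\frac{1-\alpha}2\Big)_+\,dH\,dZ .$$

Fatou's lemma gives the result. ∎

## Proof of Proposition 3

I prove the bound with $r_1$. The same argument with the panels exchanged gives it with $r_2$. Let $e_1,\ldots,e_T$ be the standard basis, put $u:=e_k$, and consider the paths

$$F_1^*=a[e_1:\cdots:e_{k-1}:0:e_{r_2+1}:\cdots:e_m],\qquad F_2^*=a[e_1:\cdots:e_{r_2}].$$

Their first $k_0$ columns agree. Fix $a>0$ so small that $f\ge c$ near this point. Let $\rho$ and $\eta$ be small constants, chosen below in that order.

Let $\mathcal F_n$ be the set of paths within $\rho$ of this point that satisfy $\lambda_{r_1}(\Lambda_1)\le\rho\eta/\sqrt n$. The eigenvalue condition holds if column $k$ of $F_1$ is within a small multiple of $n^{-1/4}$ of the span of the other $r_1-1$ columns. So

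$$P(\mathcal F_n)\ge c\,n^{-(T-r_1+1)/4}.$$

Given a path in $\mathcal F_n$, consider the event

$$\|S_1-V_1-\eta uu'/\sqrt n\|\le\rho\eta/\sqrt n,\qquad\|S_2-V_2\|\le\rho .$$

The matrix $\sqrt n(V_1^{-1/2}S_1V_1^{-1/2}-I)$ has a law free of $V_1$, and a Gaussian limit with full support on symmetric matrices. The $V_j$ range over a compact set of positive definite matrices. Hence, for large $n$, this event and the inequality of Assumption 3 hold jointly with probability bounded below, uniformly on $\mathcal F_n$. It remains to show that the test then accepts.

Let $\Lambda_1^-$ be $\Lambda_1$ with its $r_1$th eigenvalue set to zero. Then $S_1-\sigma_1^2I$ is within $2\rho\eta/\sqrt n$ of $\Lambda_1^-+\eta uu'/\sqrt n$. This matrix has rank $r_1$. Its smallest nonzero eigenvalue is at least $\eta/(2\sqrt n)$, because $u$ is almost orthogonal to $\mathrm{col}(\Lambda_1^-)$.

By the theorem of Davis and Kahan (1970), the projector onto a leading eigenspace moves by at most a constant times the perturbation divided by the eigenvalue gap. So the following hold up to $O(\rho)$, uniformly in $\eta\le1$, for large $n$:

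- $\mathrm{col}(\hat P_1)$ is $\mathrm{col}(F_1^*)+\mathrm{span}(u)$;
- the $r_1-1$ leading eigenvectors of $S_1$ span $\mathrm{col}(F_1^*)$, so the $r_1$th eigenvector $\hat u$ is $\pm u$;
- $\mathrm{col}(\hat P_2)$ is $\mathrm{col}(F_2^*)$.

The two limiting spaces have $k$ canonical correlations equal to one and all others equal to zero. Their intersection contains $u$. Thus $|\hat W'\hat u|\ge1/2$ once $\rho$ is small.

By Weyl's inequality, the eigenvalues of $S_1$ of order $r_1$ and higher are within $2\eta/\sqrt n$ of $\sigma_1^2$. The eigenvalue of $\tilde\Lambda_1$ at $\hat u$ is therefore at most $4\eta/\sqrt n$ in absolute value, and it is nonzero almost surely. Hence $\|\tilde\Lambda_1^+\hat W\|\ge\sqrt n/(8\eta)$.

By Assumption 3, the variable (1) is at least the square of a centered Gaussian with variance at least $c_1n/(64\eta^2)$. The median of $\chi_1^2$ exceeds $0.45$, so the critical value is at least $0.45\,c_1n/(64\eta^2)$. For small $\eta$ this exceeds $nk$. Since $-\xi(k)\le nk$, the test accepts. ∎

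## Proof of Proposition 4

Put $\bar T:=T_1+T_2$. Let $b_1\le\cdots\le b_q$ now be the $q$ smallest of the numbers $T_j-p_j+2i-1$, for $i\le p_j$ and $j=1,2$. The first $a$ numbers for panel $j$ sum to $a(T_j-p_j+a)$, so $\gamma=\frac12\sum_ib_i$. As in (4), and because $T_j>r_j$,

$$b_q\le\max_j(T_j-p_j)+q<\bar T-m. \tag{11}$$

Let $v_2(t)$ be the volume of the set of paths with $\|F_1\|,\|F_2\|\le1$ and $s_{m+1}(F)^2\le t$. We have $s_{m+1}(\Lambda)\asymp s_{m+1}(F)^2$. By Lemma 1 and the argument for (10), it suffices to show that $v_2(t)\asymp t^\gamma$ for small $t$.

*Lower bound.* Take a minimizing pair $(a_1,a_2)$. For each $j$, require $a_j$ columns of $F_{j,s}$ to lie within $c\sqrt t$ of the span of its other $p_j-a_j$ columns. Then $F$ is within $\sqrt t$ of a matrix of rank at most $m$. The volume of these paths is at least $c\prod_jt^{a_j(T_j-p_j+a_j)/2}=ct^\gamma$.

*Upper bound.* Let $F_c:=[F_{1,c}':F_{2,c}']'$. For any $G=[G_1:G_2]$ with $\|G-I_{\bar T}\|\le1/2$, where $G_j$ has $T_j$ columns,

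$$GF=[GF_c:G_1F_{1,s}:G_2F_{2,s}],\qquad s_{m+1}(GF)\le2s_{m+1}(F).$$

Change variables from $F_c$ to $GF_c$, average over $G$, and bound Lebesgue measure by Gaussian measure, as in Step 4 above. This gives

$$v_2(t)\le C\,P\big(s_{m+1}(N\Theta)\le2\sqrt t\big).$$

Here $N$ is $\bar T\times R$ Gaussian and $\Theta$ is an independent diagonal matrix. By (F1), we may take its entries to be $k_0$ ones and independent $\chi_{T_j-p_j+2i-1}$ variables.

On this event, $|N\Theta x|\le2\sqrt t\,|x|$ on a subspace of dimension $q$. Apply (F4) to a basis of that subspace. Some $q$ columns of $N\Theta$ are then each within $C\sqrt t$ of the span of the other $m$ columns.

Fix the set of $q$ columns. Their squared distances from this span are independent, and each is $\Theta_{ll}^2$ times an independent $\chi^2_{\bar T-m}$ variable. Order them by the degrees of freedom of $\Theta_{ll}$, with unit entries last. The $i$th has either a unit entry or at least $b_i$ degrees of freedom. By (11) and (F3), it is at most $Ct$ with probability at most $Ct^{b_i/2}$. Multiplying these bounds and summing over the sets of columns gives $v_2(t)\le Ct^\gamma$. ∎
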